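# A Tight Computational–Statistical Gap for Clustered Linear Contextual Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits in which $K$ users fall into $C$ unknown clusters, each with its own $m$-dimensional model of reward and resource consumption. We assume no separation between clusters and no eigenvalue condition on the contexts. For a fixed number of actions and resources, and budgets proportional to the horizon $T\ge Km$, the minimax regret is $\sqrt{T(K+Cm)}$ up to logarithms. We show that polynomial-time algorithms face the larger rate
$$\sqrt{T\big(K+Cm+\sqrt m\,\min\{K,\,C\sqrt K\}\big)} .$$
Under the bipartite planted clique conjecture, none of them beats this rate by a polynomial factor. We give one that attains it, up to logarithms, whenever $K\le C\max\{C,m\}$ or $C$ is bounded. The two rates differ by as much as $m^{1/4}$. The lower bound also holds in the clustered-arms model of Deng, Mamakos and Song.

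## 1 Introduction

A contextual bandit algorithm often serves a large population whose members respond differently to the same action. An advertiser with a limited budget, for example, meets many customers and sees each of them rarely. One linear model for everyone ignores their differences, while a separate model for each of $K$ customers has $Km$ parameters. Clustering is the usual compromise. With $C$ clusters there are only $Cm$ parameters and $K$ labels to learn.

Gentile, Li and Zappella [GLZ14] developed this idea for clusters of users. Deng, Mamakos and Song [DMS23] developed it for clusters of arms under knapsack constraints. Both analyses rely on identifying the clusters, and both assume that these are well separated. Separation is not needed statistically, because exhaustive search over all clusterings gives optimal regret without it. This leaves the following question.

> *How much of the benefit of clustering can a polynomial-time bandit algorithm obtain?*

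We answer it for a wide range of parameters. Define
$$D_{\rm stat}=K+Cm,\qquad D_{\rm comp}=D_{\rm stat}+\sqrt m\min\{K,C\sqrt K\},\qquad D_{\rm alg}=D_{\rm comp}+K\sqrt{\min\{C,m\}} .$$
Fix the numbers of actions and resources, let the budget be proportional to $T$, and let $T\ge Km$. With unlimited computation the minimax regret is $\tilde\Theta(\sqrt{TD_{\rm stat}})$, by standard arguments. Our two main results concern polynomial time.

- An algorithm achieves regret $\tilde O(\sqrt{TD_{\rm alg}})$ for every context distribution (Theorem 5.1).
- Under the bipartite planted clique conjecture, no algorithm achieves regret $m^{-\epsilon}\sqrt{TD_{\rm comp}}$, for any constant $\epsilon>0$ (Theorem 6.1).

The bounds match when $K\le C\max\{C,m\}$. For $C=m$ and $K=m^2$ they give the following picture.

| Setting | Order of the regret |
|---|---|
| Memberships known | $m\sqrt T$ |
| Memberships unknown, unlimited time | $m\sqrt T$ |
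| Memberships unknown, polynomial time | $m^{5/4}\sqrt T$ |
| One model per user | $m^{3/2}\sqrt T$ |

The difficulty for the algorithm is that users who follow different policies produce data with different distributions, which are hard to compare. We therefore keep the users in groups that share one policy, and refine the groups over time. Without separation a refinement may cut through a true cluster, and each resulting piece costs $m$ further parameters. A randomized splitting rule keeps the expected number of pieces at $O(C)$ throughout.

The difficulty for the lower bound is that a planted clique involves very few users, whom a low-regret algorithm may ignore. We hide the clique among many decoys with the same distribution, and let the unplanted rows form one large cluster. An algorithm with low regret must serve most decoys well, so by symmetry it serves the clique well. Its rewards then reveal the clique.

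The results have two main limitations. The lower bound is conditional. The algorithm is for users who arrive at random, as in [GLZ14], whereas the lower bound covers the model of [DMS23] as well.

### 1.1 Related Work

Bandits with knapsacks were introduced in [BKS18], and the linear contextual case was treated in [AD16]. For clustered arms, [DMS23] obtain a bound of order $T^{1-\delta}$, with $\delta<\frac12$, plus a term for the arms that they discard. For clustered users, [LLDL25] weaken the context assumptions of [GLZ14] but keep separation. Separation-free bounds are known when there are no features and every item can be played in every period [LLA+23, LZ26]. We know of no earlier computational lower bound on the regret of clustered bandits.

Our passage from regression to regret is assembled from known parts: inverse gap weighting [AL99, FR20], the induction over epochs of [ADL16, SX22], and Lagrangian scores [HZW+23, SZSF24]. The projection and the pairwise statistic in Section 4 follow Kong et al. [KSS+20], who apply them to separated mixtures of regressions. The splitting rule comes from parallel graph algorithms [MPX13, MPVX15]. What is new in the algorithm is the use of nested groups, with a bound on their fragmentation, in place of separation and eigenvalue conditions.

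Mixtures of regressions with Gaussian covariates can now be learned in polynomial time [DK24, CQW26]. Those algorithms may use a large polynomial number of samples, whereas here the number of users is prescribed. For Gaussian mixtures with many components, a computational gap was predicted in [LDB+16] and supported by low-degree lower bounds in [EGV24]. The per-user cost $\min\{\sqrt m,C\sqrt{m/K}\}$ in $D_{\rm comp}$ has the same form as the threshold in [EGV24].

Reductions from planted clique to statistical problems go back to [BR13]. We use the conversion of bits to Gaussians of [MW15], and rotations and cloning in the manner of [BBH18, BB20].

### 1.2 Organization

Section 2 defines the problem, and Section 3 collects the ingredients taken from earlier work. Section 4 shows how to cluster without separation. Section 5 gives the algorithm, Section 6 the lower bound, and Section 7 some open questions. All proofs are in the appendix.

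## 2 Problem Definition and Notation

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The notation $\tilde O$ hides powers of $\log(2dKmT)$.

There are $K$ users, $A\ge3$ actions and $d\ge1$ resources, each with budget $B\in[1,T]$. We set $Z=T/B$. User $u$ belongs to an unknown cluster $c(u)\in[C]$, where $2\le C\le K$. Clusters may be empty, so the algorithm needs only an upper bound $C$.

In period $t$ the algorithm sees a *state* $s_t=(u_t,X_t)$. It consists of a user and of contexts $x_t(1),\dots,x_t(A)\in[0,1]^m$, where $m\ge2$. The algorithm picks an action $a_t$ and sees the outcome $o_t=(r_t,v_t)\in[0,1]^{1+d}$, which is a reward and a consumption vector. One action is a no-op, with context $0$. The total consumption of each resource must not exceed $B$.

**Assumption 2.1 (Linearity).** Each cluster has an unknown matrix $M_c\in[0,1]^{m\times(1+d)}$. Given $(s_t,a_t)$, the outcome is drawn independently of the past from a fixed distribution with mean $f^*(s_t,a_t):=M_{c(u_t)}^\top x_t(a_t)$.

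**Assumption 2.2 (i.i.d.).** The states are i.i.d. The user $u_t$ is uniform on $[K]$, and $X_t$ is independent of $u_t$, with an arbitrary unknown distribution.

Polynomial time means polynomial in $K,m,A,d,T$. We describe all procedures in real arithmetic. The reduction of Theorem 6.1 uses its Gaussian variables only through signs, so polynomially many bits of precision suffice for it.

### 2.1 Benchmark

A policy $\pi$ maps states to distributions over actions. A *predictor* $f$ maps state–action pairs to $[0,1]^{1+d}$, with coordinates numbered $0,\dots,d$. We write $f(\pi)=\mathbb E_{s,\,a\sim\pi(\cdot|s)}f(s,a)$.

**Definition 2.3 (Regret).** Let $\mathrm{OPT}=T\max\{f_0^*(\pi): f_j^*(\pi)\le B/T\text{ for all }j\in[d]\}$. Then
$$\mathrm{regret}(T)=\mathrm{OPT}-\mathbb E\sum_{t\le T}r_t .$$

## 3 Preliminaries

### 3.1 Bipartite Planted Clique

Under the null hypothesis we observe a uniformly random matrix in $\{\pm1\}^{n_1\times n_2}$. Under the alternative, a set $S$ of $k_1$ rows and a set $J$ of $k_2$ columns are also drawn uniformly, and all entries in $S\times J$ are set to $+1$. In the *partite* version, the columns form $k_2$ known blocks of equal size, and $J$ contains one uniform column from each.

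**Assumption 3.1 (Bipartite planted clique conjecture).** Let $n_1,n_2\to\infty$ be polynomially related, with $k_1=o(\sqrt{n_1})$ and $k_2=o(\sqrt{n_2})$. Then no randomized polynomial-time test has both error probabilities tending to zero.

Both versions appear in [BB20, Conjecture 3]. We need unbalanced sizes, and we do not know how to derive this case from the ordinary planted clique conjecture.

### 3.2 From Regression to Regret

For $\lambda\in\Omega=\{\lambda\in\mathbb R_+^d:\|\lambda\|_1\le Z\}$, let $\mathcal L_\lambda(y)=y_0-\sum_{j\in[d]}\lambda_j(y_j-1/Z)$. Fix a predictor $f$ and a parameter $\gamma>0$. Let
$$\mathrm{gap}_\lambda(s,a)=\max_{a'}\mathcal L_\lambda(f(s,a'))-\mathcal L_\lambda(f(s,a)).$$
The policy $p^\lambda$ gives probability $1/(A+\gamma\,\mathrm{gap}_\lambda(s,a))$ to every action except the first maximizer, which receives the rest. Hence
$$\frac1{p^\lambda(a|s)}\le A+\gamma\,\mathrm{gap}_\lambda(s,a),\qquad \sum_a p^\lambda(a|s)\,\mathrm{gap}_\lambda(s,a)\le \frac A\gamma. \tag{1}$$

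The procedure $\mathrm{Plan}(f)$ takes $N$ fresh states $s_1,\dots,s_N$. It generates $\lambda_1,\dots,\lambda_N$ by exponential weights over the vertices of $\Omega$. The $i$-th loss is $\lambda\mapsto\mathcal L_\lambda(y_i)$, where $y_i=\sum_a p^{\lambda_i}(a|s_i)f(s_i,a)$. The output is the policy $\frac1N\sum_i p^{\lambda_i}$.

We play in epochs of lengths $T_e=2^{e-1}T_1$, starting from $f_1=0$ and the uniform policy $p_1$. Epoch $e$ follows $p_e$. Its first four fifths are used to fit $f_{e+1}$, and the states of its last fifth are used to compute $p_{e+1}=\mathrm{Plan}(f_{e+1})$. Play stops once some resource has less than one unit left. For the run that ignores this stopping rule, define
$$\varepsilon_e=\mathbb E_{s,\,a\sim p_e(\cdot|s)}\|f_{e+1}(s,a)-f^*(s,a)\|^2 .$$

**Lemma 3.2.** For any i.i.d. states and any fitting method,
$$\mathrm{regret}(T)=O\Big(ZT_1+Z\sqrt{dT}+\frac{AT}\gamma+Z^2\gamma\sum_eT_e\,\mathbb E\varepsilon_e\Big),$$
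where the sum is over the completed epochs.

Fitting by exhaustive search gives the statistical baseline.

**Proposition 3.3.** With unlimited computation, regret $\tilde O(Z\sqrt{dATD_{\rm stat}})$ is achievable. Every algorithm has regret $\Omega(\min\{T,\sqrt{TD_{\rm stat}}\})$ on some instance with zero consumption.

## 4 Clustering without Separation

Let $\Lambda$ be the least odd integer above $100\log(2dKmT)$. In epoch $e$ we set
$$n=2^{e-1},\qquad N=8K\Lambda n,\qquad \ell=n\min\{m,K\},$$
and divide the epoch into five parts of $N$ periods.

Fix a group $G$ of users who follow the same policy. Let $C_G$ be the number of clusters that meet $G$. The played context has the same distribution $\nu$ for all users in $G$. Every period yields a sample from $\nu$, whichever user arrives, because we can simulate the policy of $G$ on $X_t$.

**Summaries.** From such samples $x_t$ in part one and $x'_t$ in part two, form
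$$S_1=\frac1N\Big(\frac Im+\sum_tx_tx_t^\top\Big),\qquad \mathcal T=\{x:x^\top S_1^{-1}x\le\ell\},\qquad S_2=S_1+\frac1N\sum_t\mathbb 1[x'_t\in\mathcal T]\,x'_tx_t'^\top .$$
In part three, divide the first $(2\Lambda+2)n$ observations of each user into batches of size $n$. The *summary* of a batch is
$$z=\frac1{\sqrt{n(d+1)}}\sum_{(x,o)\text{ in the batch}}\mathbb 1[x\in\mathcal T]\;S_2^{-1/2}x\,o^\top ,$$
viewed as a vector. Given the first two parts and the arrival times, the summaries are independent.

**Lemma 4.1.** Let $\kappa=\nu(\mathcal T^c)$. Then $\mathbb E\kappa\le2m/\ell$. With probability at least $1-3mK^2e^{-\Lambda/2}$ over the first two parts, there are vectors $\theta_c$ with the following properties.

(a) Each summary of user $u$ equals $\theta_{c(u)}+\xi$. Here $\xi$ is a sum of independent centered vectors of norm at most $2\sqrt m$, with $\mathrm{Cov}(\xi)\preceq2I$ and $\mathbb E\|\xi\|^2\le2m$.

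(b) For all nonempty clusters $c,c'$,
$$\frac{\mathbb E_{x\sim\nu}\|(M_c-M_{c'})^\top x\|^2}{d+1}\le2\kappa+\frac{1+4\|\theta_c-\theta_{c'}\|^2}n .$$

The next two lemmas are conditional on this event and on all batches being complete.

**Projection.** Suppose that $C\le\min\{m,\sqrt K\}$. Take two summaries $z_u,z_u'$ of each user. Let $P$ project onto the top $C$ eigenvectors of the symmetric part of $\sum_{u\in G}z_uz_u'^\top$, and let $\rho=C$. For larger $C$, let $P=I$ and $\rho=m$.

**Lemma 4.2.** $\mathbb E\sum_{u\in G}\|(I-P)\theta_{c(u)}\|^2=\tilde O\big(C_G(\sqrt{Km}+m)\big)$.

**Graph.** For users $u\ne w$, the remaining summaries give $\Lambda$ independent values of $\langle P(z_u-z_w),P(z_u'-z_w')\rangle$. Join $u$ and $w$ if the median value is at most $24\sqrt\rho$.

**Lemma 4.3.** With probability at least $1-K^2e^{-\Lambda/8}$, users of the same cluster are adjacent, and adjacent users satisfy $\|P(\theta_{c(u)}-\theta_{c(w)})\|^2\le96\sqrt\rho$.

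**Splitting.** A connected component of this graph may contain a long chain of nearby clusters, so we must cut further. Each $w\in G$ draws an independent exponential variable $\delta_w$ with mean $\Lambda$. Each $u$ chooses as its center the $w$ that maximizes $\delta_w-\mathrm{dist}(u,w)$, where $\mathrm{dist}$ is the graph distance. Users with the same center form a *cell*.

**Lemma 4.4 ([MPX13, MPVX15]).** Two users in one cell are at distance at most $2\max_w\delta_w$. Every clique meets at most $\exp(2/\Lambda)$ cells in expectation.

## 5 Algorithm

Each epoch splits the current groups and fits one linear model per cell.

**Algorithm 1**

1. Start with the single group $[K]$ and the uniform policy. Set $\gamma=Z^{-1}\sqrt{AT/(dD_{\rm alg})}$.
2. For $e=1,2,\dots$:
   1. Play $p_e$ for $5N$ periods. Stop after period $T$, or when some resource has less than one unit left.
   2. Split every group into cells as in Section 4. If some user lacks a complete set of batches, make each group a single cell.
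   3. For each cell, regress the outcomes of its users in part four on their played contexts by least squares. Clip the predictions to $[0,1]$. This defines $f_{e+1}$.
   4. Make the cells the new groups, and compute $p_{e+1}=\mathrm{Plan}(f_{e+1})$ from part five.

The users of a group share a predictor and therefore a policy, as Section 4 requires.

**Theorem 5.1.** Under Assumptions 2.1 and 2.2, Algorithm 1 runs in polynomial time, respects the budgets, and has
$$\mathrm{regret}(T)=\tilde O\Big(\frac TB\sqrt{dAT\,D_{\rm alg}}\Big).$$

If $K\le C^2$, then $K\sqrt{\min\{C,m\}}\le K\sqrt m\le D_{\rm comp}$. If $C^2<K\le Cm$, then $K\sqrt C\le C\sqrt{Km}\le D_{\rm comp}$. So $D_{\rm alg}\le2D_{\rm comp}$ whenever $K\le C\max\{C,m\}$.

We also always have $D_{\rm alg}=O(\sqrt C\,D_{\rm stat})$. For bounded $C$, the algorithm therefore attains the statistical rate for every $K$ and $m$.

## 6 Lower Bound

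**Theorem 6.1.** Fix $\beta,\epsilon\in(0,1)$. Let $K,C,T$ be efficiently computable functions of $m$ with $m^\beta\le C\le K$ and $Km\le T\le m^{1/\beta}$. Under Assumption 3.1, no polynomial-time algorithm satisfies
$$\mathrm{regret}(T)\le m^{-\epsilon}\sqrt{T\,D_{\rm comp}}$$
on every instance for all large $m$. This holds even with two actions besides the no-op, a known context distribution, Bernoulli rewards and zero consumption. Under the partite version of the assumption, the condition $T\ge Km$ can be replaced by $T\ge K\sqrt m+Cm$.

The partite version reaches horizons at which efficient algorithms have almost linear regret. For $C=m$, $K=m^2$ and $T=\lceil2m^{5/2}\rceil$, exhaustive search has regret $\tilde O(T^{9/10})$. No polynomial-time algorithm achieves $T^{1-\epsilon}$ for any $\epsilon>0$.

In the model of [DMS23], the $K$ clustered objects are arms. All arms are available in every period, and their contexts are i.i.d. across arms and periods.

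**Corollary 6.2.** In that model there is a family of instances on which regret $\tilde O(\sqrt{TD_{\rm stat}})$ is achievable with unlimited computation, while the conclusion of Theorem 6.1 holds.

The reduction also applies to spherical Gaussian mixtures. Write $U=\sqrt m\min\{K,C\sqrt K\}$.

**Corollary 6.3.** Let $K,C$ be as in Theorem 6.1, with $U\ge m^\epsilon K$. We observe independent $z_u\sim\mathcal N(\theta_{c(u)},I_m)$ for $u\in[K]$. Under Assumption 3.1, no polynomial-time estimator has $\mathbb E\sum_u\|\hat\theta_u-\theta_{c(u)}\|^2\le m^{-\epsilon}U$ for all means, all labels and all large $m$.

## 7 Discussion

When $K\le Cm$, not knowing the memberships costs only logarithmic factors statistically. Under the conjecture, it can cost a polynomial-time algorithm a factor of $m^{1/4}$. In this range, a spectral projection followed by pairwise comparisons is essentially the best that such an algorithm can do.

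Several questions remain. For $K>C\max\{C,m\}$, our bounds differ by a factor of up to $\min\{C,m\}^{1/4}$, and higher moments may help. Our hard instances contain one large cluster, so the case of equal cluster sizes is open. We have not optimized the dependence on $A$, $d$ or $T/B$. Finally, we do not know the polynomial-time rate when the context distribution depends on the user.

# Appendix

Appendix A lists the tools that we cite. Appendices B to E prove the results of Sections 3 to 6.

## A Probability Tools

**Fact A.1 ([Tro12]).** (i) Consider independent positive semidefinite $p\times p$ matrices of norm at most $R$ whose means sum to $I$. Their sum is $\succeq I/2$ with probability at least $1-pe^{-1/(8R)}$.

(ii) Let $\xi\in\mathbb R^p$ be a sum of independent centered vectors of norm at most $R$, with $\mathbb E\|\xi\|^2\le V$. Then $\Pr[\|\xi\|\ge y]\le(p+1)\exp(-y^2/(2V+2Ry/3))$.

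**Fact A.2 ([Tro16]).** Let $Y=\sum_iY_i$ be a sum of independent centered $p\times p'$ matrices. Then
$$\mathbb E\|Y\|^2=O(\log^2(p+p'))\cdot\big(\|\mathbb EYY^\top\|+\|\mathbb EY^\top Y\|+\mathbb E\max_i\|Y_i\|^2\big).$$

**Fact A.3 ([GKKW02, Theorems 7.1 and 11.3]).** Consider $N$ i.i.d. pairs with responses in $[0,1]$ and regression function $f^*$.

(i) Least squares over a finite class $\mathcal F$ of $[0,1]$-valued functions has expected squared error $O\big(\min_{f\in\mathcal F}\mathbb E(f-f^*)^2+\log(2|\mathcal F|)/N\big)$.

(ii) If $f^*$ is linear on $\mathbb R^m$, then linear least squares, clipped to $[0,1]$, has expected squared error $O(m\log(N+2)/(N+1))$.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

Let $F(y)=\min_{\lambda\in\Omega}\mathcal L_\lambda(y)$, which is $2Z$-Lipschitz. Put $F^*=\max_\pi F(f^*(\pi))$, so that $\mathrm{OPT}/T\le F^*\le1$. Define
$$R(\pi)=F^*-F(f^*(\pi)),\qquad R_e(\pi)=\max_{\pi'}F(f_e(\pi'))-F(f_e(\pi)).$$
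The maxima exist because the set of randomized policies is weakly compact. Note that $0\le R\le Z$.

**Planning.** We claim that there are random variables $\psi_e\ge0$, with $\mathbb E\psi_e\le A/\gamma+O(Z\sqrt{d/T_e})$, such that for every $\pi$,
$$R_e(p_e)\le\psi_e,\qquad \mathbb E_s\sum_a\frac{\pi(a|s)}{p_e(a|s)}\le A+\gamma\big(R_e(\pi)+\psi_e\big).\tag2$$
For $e=1$ take $\psi_1=0$. For $e>1$, let $V(\lambda)=\mathbb E_s\max_a\mathcal L_\lambda(f_e(s,a))$ and $\psi_e=\frac1N\sum_iV(\lambda_i)-F(f_e(p_e))$. Every $\pi$ satisfies
$$V(\lambda)\ge\mathcal L_\lambda(f_e(\pi))\ge F(f_e(\pi)),$$
which gives the first inequality in (2). By (1) and the convexity of $1/p$, the left side of the second is at most $A+\frac\gamma N\sum_i\big(V(\lambda_i)-F(f_e(\pi))\big)$. This gives the second inequality.

To bound $\mathbb E\psi_e$, let $\bar y=\frac1N\sum_iy_i$ and combine three estimates.

- By (1), $\mathbb EV(\lambda_i)\le\mathbb E\mathcal L_{\lambda_i}(y_i)+A/\gamma$.
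- Exponential weights gives $\frac1N\sum_i\mathcal L_{\lambda_i}(y_i)\le F(\bar y)+O(Z\sqrt{\log(d+1)/N})$.
- The vector $\bar y-f_e(p_e)$ is an average of martingale differences, so $\mathbb E\|\bar y-f_e(p_e)\|\le\sqrt{(d+1)/N}$.

**Induction over epochs.** Let $w_e=A/\gamma+\psi_e+16Z^2\gamma\varepsilon_e$. By Cauchy–Schwarz, (2) and the AM–GM inequality,
$$|F(f_{e+1}(\pi))-F(f^*(\pi))|\le2Z\sqrt{\big(A+\gamma R_e(\pi)+\gamma\psi_e\big)\varepsilon_e}\le\frac{R_e(\pi)}{16}+w_e.\tag3$$
Let $\sigma_1=Z$ and $\sigma_{e+1}=\sigma_e/4+3w_e$. We show that $R\le2R_e+\sigma_e$ and $R_e\le2R+\sigma_e$ for all policies. This holds for $e=1$ because $R_1=0$.

Assume it for $e$, and put $\omega=\sigma_e/16+w_e$. Then the right side of (3) is at most $R(\pi)/8+\omega$. Applying this to $\pi$ and to a policy with $R=0$ gives
$$R(\pi)\le\tfrac87\big(R_{e+1}(\pi)+2\omega\big).$$
In particular, a policy $\hat\pi$ with $R_{e+1}(\hat\pi)=0$ has $R(\hat\pi)\le\frac{16}7\omega$. Applying the same bound to $\pi$ and $\hat\pi$ gives $R_{e+1}(\pi)\le\frac98R(\pi)+\frac{16}7\omega$. Since $\frac{16}7\omega\le\sigma_{e+1}$, the induction is complete.

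Thus $R(p_e)\le2\psi_e+\sigma_e$. Moreover $T_{e+1}\sigma_{e+1}=\frac12T_e\sigma_e+6T_ew_e$. So the sum of $T_e\sigma_e$ over all started epochs is at most $2ZT_1+12\sum T_ew_e$, with the last sum over completed epochs. Writing $p_{(t)}$ for the policy of period $t$, it follows that $\mathbb E\sum_{t\le T}R(p_{(t)})$ obeys the bound in the lemma.

**Stopping.** Let $\tau$ be the last period played, and let $\Xi$ be the sum over $t\le\tau$ of $v_t$ minus its mean given the past. Then $\mathbb E\|\Xi\|\le\sqrt{dT}$. If $\tau<T$, more than $B-1$ units of some resource $j$ have been used. Since $y_0\ge F(y)+Zy_j-1$ and $ZB=T$,
$$\sum_{t\le\tau}f_0^*(p_{(t)})\ge\sum_{t\le\tau}F(f^*(p_{(t)}))+(T-\tau)-Z(1+\|\Xi\|).$$
This also holds if $\tau=T$, because $y_0\ge F(y)$. As $F^*\le1$, the right side is at least $TF^*-\sum_{t\le T}R(p_{(t)})-Z(1+\|\Xi\|)$. The expectation of the left side is the expected total reward, which proves the lemma. ∎

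### B.2 Proof of Proposition 3.3

Fit each outcome coordinate by least squares over all labelings and all parameters on a grid of mesh $1/(mT)$, with clipped predictions. This class has log-size $\tilde O(D_{\rm stat})$ and approximates the truth within $1/T$. Fact A.3(i) gives $T_e\mathbb E\varepsilon_e=\tilde O(dD_{\rm stat})$. Now apply Lemma 3.2 with $T_1=5$ and $\gamma=Z^{-1}\sqrt{AT/(dD_{\rm stat})}$.

For the lower bound, suppose that the states fall into $k$ types, each of probability at most $2/k$. Each type has an independent fair sign, which decides which of two actions has Bernoulli mean $\frac12+\delta$ and which has $\frac12-\delta$. Flipping one sign changes the law of the history by $O(\delta^2T/k)$ in relative entropy. Let $\delta$ be a small multiple of $\min\{1,\sqrt{k/T}\}$. By Pinsker's inequality, the algorithm then errs with probability at least $\frac14$ in each period, so its regret is $\Omega(\delta T)$.

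We obtain $k=K$ from two clusters and the fixed contexts $(e_1,e_2)$. We obtain $k=C\lfloor m/2\rfloor$ from $C$ known clusters of nearly equal size and contexts $(e_{2j-1},e_{2j})$ with $j$ uniform. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

Draw a fresh $x\sim\nu$. Let $y=x^\top(NS_1)^{-1}x$ and $h=x^\top(NS_1+xx^\top)^{-1}x=y/(1+y)$. The $N+1$ points are exchangeable and their leverages sum to at most $m$, so $\mathbb Eh\le m/(N+1)$. If $x\notin\mathcal T$, then $y>\ell/N$, and hence $h>\ell/(2N)$. Markov's inequality gives $\mathbb E\kappa\le2m/\ell$.

Condition on part one. Let $\Sigma=\mathbb E_\nu\mathbb 1[x\in\mathcal T]xx^\top$ and $H=(\Sigma+S_1)^{-1/2}$. The $N$ matrices
$$\tfrac1NH\big(\mathbb 1[x_t'\in\mathcal T]x_t'x_t'^\top+S_1\big)H$$
have means summing to $I$ and norms at most $(\ell+1)/N\le1/(4\Lambda)$. By Fact A.1(i), $\Sigma\preceq2S_2$ with probability at least $1-me^{-\Lambda/2}$.

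A summary from cluster $c$ has mean $\theta_c=\sqrt{n/(d+1)}\,S_2^{-1/2}\Sigma M_c$. Since $S_2\succeq S_1$ and $\|o\|^2\le d+1$, each of its terms has norm at most $\sqrt{\ell/n}\le\sqrt m$. For any matrix $W$ of the same shape,
$$\mathrm{Var}\langle W,z\rangle\le\mathbb E_\nu\mathbb 1[x\in\mathcal T]\|W^\top S_2^{-1/2}x\|^2\le2\|W\|_F^2 .$$
Likewise $\mathbb E\|\xi\|^2\le\mathrm{tr}(S_2^{-1}\Sigma)\le2m$. This proves (a).

For (b), let $\Delta=(M_c-M_{c'})/\sqrt{d+1}$ and $q=\mathbb E_\nu\|\Delta^\top x\|^2$. We have $\|\Delta\|_F^2\le m$, and $\|\Delta^\top x\|\le1$ almost surely because mean outcomes lie in $[0,1]$. By a Chernoff bound, the average of $\|\Delta^\top x\|^2$ over either part exceeds $2q+\Lambda/N$ with probability at most $e^{-\Lambda}$. Outside these events,
$$\|S_2^{1/2}\Delta\|_F^2\le4q+(2\Lambda+1)/N\le4q+1/n .$$
Therefore
$$q-\kappa\le\langle S_2^{1/2}\Delta,\,S_2^{-1/2}\Sigma\Delta\rangle\le\sqrt{4q+\tfrac1n}\cdot\frac{\|\theta_c-\theta_{c'}\|}{\sqrt n}\le\frac q2+\frac1{8n}+\frac{2\|\theta_c-\theta_{c'}\|^2}n .$$
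Rearranging and taking a union bound over pairs proves (b). ∎

### C.2 Proof of Lemma 4.2

We may assume $C\le\min\{m,\sqrt K\}$, since otherwise $P=I$. Let $\Theta,\Xi,\Xi'$ have rows $\theta_{c(u)},\xi_u,\xi_u'$ for $u\in G$. Let $Q$ project $\mathbb R^G$ onto the vectors that are constant on clusters. Put $W=\Theta^\top\Theta$, let $\hat W$ be the symmetric matrix that defines $P$, and set
$$\omega=\|\Xi^\top\Xi'\|+\|Q\Xi\|^2+\|Q\Xi'\|^2 .$$
For a unit vector $y$ we have $y^\top\hat Wy=\langle(\Theta+\Xi)y,(\Theta+\Xi')y\rangle$. Since $Q\Theta=\Theta$,
$$|\langle\Theta y,\Xi y\rangle|\le\tfrac14\|\Theta y\|^2+\|Q\Xi\|^2,$$
and the same holds for $\Xi'$. Hence $\frac12W-\omega I\preceq\hat W\preceq\frac32W+\omega I$.

As $W$ has rank at most $C_G\le C$, all eigenvalues of $\hat W$ after the first $C$ are at most $\omega$. So $y^\top Wy\le4\omega$ for every unit vector $y$ in the kernel of $P$. The sum in the lemma is the trace of $(I-P)W(I-P)$, and it is therefore at most $4C_G\omega$.

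It remains to bound $\mathbb E\omega$. For each cluster $c$ that meets $G$, let $\zeta_c$ be the sum of its vectors $\xi_u$ divided by the square root of their number. Each $\zeta_c$ has the properties in Lemma 4.1(a), and $\|Q\Xi\|=\|\sum_ce_c\zeta_c^\top\|$. By Fact A.1(ii), both $\mathbb E\max_u\|\xi_u\|^2$ and $\mathbb E\max_c\|\zeta_c\|^2$ are $\tilde O(m)$.

We apply Fact A.2 twice. For $\sum_ce_c\zeta_c^\top$, the two variance terms are at most $2m$ and $2C_G\le2m$, so $\mathbb E\|Q\Xi\|^2=\tilde O(m)$. For $\sum_u\xi_u\xi_u'^\top$, they are at most $4Km$, and the last term is $\tilde O(m^2)$ by independence. Hence $\mathbb E\omega=\tilde O(\sqrt{Km}+m)$. ∎

### C.3 Proof of Lemma 4.3

Condition on $P$, and let $y=P(\theta_{c(u)}-\theta_{c(w)})$. The vector $P(z_u-z_w)$ has mean $y$ and a covariance $\Gamma\preceq4I$ with $\mathrm{tr}\,\Gamma\le4\rho$. Each inner product thus has mean $\|y\|^2$ and variance $2y^\top\Gamma y+\mathrm{tr}\,\Gamma^2\le8\|y\|^2+16\rho$. By Chebyshev's inequality, with probability at least $\frac34$ its error is at most
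$$2\sqrt{8\|y\|^2+16\rho}\le\tfrac12\|y\|^2+24\sqrt\rho .$$
By Hoeffding's inequality, the median obeys the same bound except with probability $e^{-\Lambda/8}$. In that case $y=0$ forces an edge, and an edge forces $\|y\|^2\le96\sqrt\rho$. A union bound over pairs finishes the proof. ∎

### C.4 Proof of Lemma 4.4

A user's own score $\delta_u$ is nonnegative, so its center $w$ satisfies $\mathrm{dist}(u,w)\le\delta_w$. This gives the distance bound.

Fix a member $u_0$ of the clique. Scores at any other member differ from those at $u_0$ by at most $1$. So if $w$ is the center of some member, its score at $u_0$ is at least the best competing score minus $2$. Condition on the other variables and use $\Pr[\delta_w\ge y-2]\le\exp(2/\Lambda)\Pr[\delta_w\ge y]$. The probability of this event is then at most $\exp(2/\Lambda)\Pr[w\text{ is the center of }u_0]$. Summing over $w$ proves the claim. ∎

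## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

The running time and feasibility are clear from the description. We may assume $T\ge K$, since otherwise the bound exceeds $T$. By Lemma 3.2 with $T_1=40K\Lambda$, it suffices to show that $T_e\mathbb E\varepsilon_e=\tilde O(dD_{\rm alg})$ in every completed epoch.

Call an epoch *good* if all batches are complete and the events of Lemmas 4.1 and 4.3 hold in every group. A user appears fewer than $4\Lambda n$ times in part three with probability at most $e^{-\Lambda}$. So, given the past, an epoch is good with probability at least $1-(KT)^{-2}$. Since $\varepsilon_e\le d+1$, the opposite event contributes $O(d)$ to $T_e\mathbb E\varepsilon_e$.

**Fragmentation.** Let $\Phi_e=\sum_GC_G$, summed over the groups of epoch $e$. Then $\Phi_1\le C$, and $\Phi_e\le K$ always. In a good epoch, the members of one cluster within a group form a clique. Lemma 4.4 therefore gives
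$$\mathbb E\Phi_{e+1}\le\exp(2/\Lambda)\,\mathbb E\Phi_e+T^{-2}.$$
There are at most $\min\{\Lambda,T\}$ epochs, so $\mathbb E\Phi_e=O(C)$ throughout.

**Decomposition of the error.** Let $\mathcal H$ be a cell of a group $G$, let $f$ be its fitted predictor, and let $\bar M$ be the average of $M_{c(u)}$ over $\mathcal H$. The contribution of $\mathcal H$ to $K\varepsilon_e$ is
$$|\mathcal H|\,\mathbb E_\nu\|f(x)-\bar M^\top x\|^2+\frac1{2|\mathcal H|}\sum_{u,w\in\mathcal H}\mathbb E_\nu\|(M_{c(u)}-M_{c(w)})^\top x\|^2.\tag4$$

**First term.** In part four, given $u_t\in\mathcal H$, the user is uniform on $\mathcal H$ and independent of the played context. The pooled regression function is therefore exactly $\bar M^\top x$. The sample size $N'$ is binomial, with $\mathbb E\frac1{N'+1}\le\frac K{N|\mathcal H|}$. By Fact A.3(ii), the first term of (4) has expectation $\tilde O(dmK/N)$. There are at most $\Phi_{e+1}$ cells and $T_e=5N$. So these terms contribute $\tilde O(dCm)$ to $T_e\mathbb E\varepsilon_e$.

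**Second term.** In a good epoch, Lemmas 4.3 and 4.4 show that any $u,w\in\mathcal H$ satisfy
$$\|\theta_{c(u)}-\theta_{c(w)}\|^2\le384\sqrt\rho\,\delta_{\max}^2+2\|(I-P)\theta_{c(u)}\|^2+2\|(I-P)\theta_{c(w)}\|^2,$$
where $\delta_{\max}$ is the largest exponential variable in $G$. By Lemma 4.1(b), the second terms of the cells of $G$ sum to at most
$$O(d)\Big(|G|\kappa+\frac{|G|\sqrt\rho\,(1+\delta_{\max}^2)}n+\frac1n\sum_{u\in G}\|(I-P)\theta_{c(u)}\|^2\Big).$$
We have $\mathbb E\delta_{\max}^2=\tilde O(1)$, $K\,\mathbb E\kappa\le2(K+m)/n$ and $T_e/(Kn)=40\Lambda$. Now sum over the groups.

If $C\le\min\{m,\sqrt K\}$, then Lemma 4.2 and $\mathbb E\Phi_e=O(C)$ bound the contribution to $T_e\mathbb E\varepsilon_e$ by $\tilde O\big(d(K\sqrt C+C\sqrt{Km}+Cm)\big)$. Otherwise $P=I$, and the contribution is $\tilde O\big(d(K\sqrt m+m)\big)$. In both cases it is $\tilde O(dD_{\rm alg})$. ∎

## E Proofs for Section 6

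### E.1 Proof of Theorem 6.1

Suppose that such an algorithm exists. We turn it into a test for the planted clique. A probability is *negligible* if it is $m^{-\omega(1)}$, and $m$ is large throughout.

Recall that $D_{\rm comp}=D_{\rm stat}+U$, and note that $T\ge D_{\rm stat}/2$. If $U\le m^\epsilon D_{\rm stat}$, the algorithm contradicts Proposition 3.3. So we have $U>m^\epsilon K$ and $D_{\rm comp}\le2U$.

**Parameters.** Let $\eta=\min\{\epsilon,\beta\}/20$ and $\alpha=m^{-\eta}$. Set
$$k_1=\lceil\alpha\sqrt K\rceil,\qquad k_2=\lceil\alpha\sqrt m\rceil,\qquad C'=\lceil\alpha\min\{C,\sqrt K\}\rceil .$$
Let $n_1$ and $b$ be the largest powers of two not exceeding $K/2$ and $\max\{1,\sqrt K/C\}$, respectively. Then $b$ divides $n_1$, and
$$\sqrt m/b\ge U/K,\qquad C'k_1b=\Theta(\alpha^2K).\tag5$$

The $n_2$ columns are divided into $n$ blocks of size $L$. (In this appendix, $n$ denotes the number of blocks.)

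- In the plain version, $n_2$ is the largest power of two not exceeding $m/3$. We take $n=n_2$ and $L=1$.
- In the partite version, we take $n=k_2$ and $L=\lfloor m/(3k_2)\rfloor$, and use the given blocks.

In both versions $T\ge Kn$, and Assumption 3.1 applies to $(n_1,n_2,k_1,k_2)$. Put $q=\lceil T/(\alpha Kn)\rceil$.

**Step 1: Gaussian entries.** Let $\varphi$ be the standard normal density. Replace each entry $+1$ of the input by a draw from $\mathcal N(\alpha,1)$. Replace each entry $-1$ by a draw from the density proportional to $(2\varphi(z)-\varphi(z-\alpha))_+$.

The function inside the bracket is negative only where $z>(\ln2)/\alpha$, so its negative part has negligible mass. A fair entry therefore becomes $\mathcal N(0,1)$, up to negligible total variation. Ignoring this error, the matrix is standard Gaussian noise under the null. Under the alternative it is the same noise plus $\alpha\mathbb 1_S\mathbb 1_J^\top$.

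**Step 2: Spreading and cloning.** Divide the rows into bundles of size $b$, and multiply each bundle by an orthogonal Hadamard matrix, with entries $\pm b^{-1/2}$. In the plain version, also multiply the columns by independent fair signs and then by an orthogonal Hadamard matrix of order $n_2$.

The noise keeps its law. Under the alternative the mean becomes $\alpha hg^\top$, where $\|h\|^2=k_1$ and $\|g\|^2=k_2$. We call $(h,g)$ the *pattern*. The vector $\sqrt b\,h$ has integer entries, at most $k_1b$ of which are nonzero. In each block $i$, the vector $g$ vanishes outside one column $j_i$. Under the null we set $h=0$.

Call a pattern *regular* if
$$\|h\|_\infty\le\frac{\log m}{\sqrt b}\qquad\text{and}\qquad\|g\|_\infty\le\sqrt{\frac{k_2}n}\,\log m .$$
A bundle contains $j$ or more planted rows with probability at most $(k_1b/n_1)^j=m^{-\Omega(j)}$. So the first condition fails with negligible probability. The second is trivial in the partite version. In the plain version it fails with negligible probability by Hoeffding's inequality. Since $\|y\|_1\ge\|y\|^2/\|y\|_\infty$, a regular pattern satisfies
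$$\|h\|_1\|g\|_1\ge k_1\sqrt{b\,k_2n}\,/\log^2m.\tag6$$

Next, append $q-1$ fresh standard normals to each entry, and apply an orthogonal matrix whose first column is $q^{-1/2}\mathbb 1$. This gives $q$ independent *clones* of the matrix, each with unit noise and mean $\alpha hg^\top/\sqrt q$.

Finally, take signs. For each row $u$ and block $i$, we now hold $q$ independent vectors $w\in\{\pm1\}^L$. Their coordinates are independent and fair, except that coordinate $j_i$ has mean
$$\delta_{ui}=\mathbb E\,\mathrm{sign}\,\mathcal N\big(\alpha h_ug_{j_i}/\sqrt q,\,1\big).$$
For a regular pattern, the mean of this normal variable lies in $[-1,1]$. Hence $|\delta_{ui}|\ge\alpha|h_ug_{j_i}|/(2\sqrt q)$.

**Step 3: Decoys.** The $n_1$ rows become the *input users*. Draw $C'-1$ further patterns independently, from the law that the pattern has under the alternative. For each nonzero coordinate of each new $h$, create a user with the corresponding biases $\delta_{ui}$ and columns $j_i$. We know these biases, so we can sample the vectors $w$ of these users directly.

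By (5), there are now fewer than $K$ users. Add users with zero biases until there are $K$, and permute all users uniformly at random.

**Step 4: The bandit.** Index $2n_2<m$ context coordinates by pairs $(j,\pm1)$, and leave the rest zero. In each period, draw a uniform user $u$, a uniform block $i$ and a fair sign $y$. Take an unused vector $w$ for $(u,i)$, and put $\chi=yw$. Offer the two contexts
$$x(1)=\sum_{j\in\text{block }i}e_{(j,\chi_j)},\qquad x(2)=\sum_{j\in\text{block }i}e_{(j,-\chi_j)},$$
with rewards $(1+y)/2$ and $(1-y)/2$, respectively, and zero consumption. Each pair $(u,i)$ occurs $T/(Kn)\ge1$ times on average. By a Chernoff bound, the probability that some pair exhausts its $q$ vectors is negligible.

Given $(u,i)$, the pair $(\chi,y)$ has probability $2^{-L-1}(1+\delta_{ui}\,y\,\chi_{j_i})$. So $\chi$ is uniform for every user, and $\mathbb E[y\mid\chi]=\delta_{ui}\chi_{j_i}$. The contexts thus satisfy Assumption 2.2, and the rewards are exactly linear:

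- A user with $h_u\neq0$ has parameter $(1\pm\delta_{ui})/2$ on the coordinates $(j_i,\pm1)$, and zero elsewhere.
- All other users share the parameter that equals $1/(2L)$ on all $2n_2$ coordinates.

The parameter of a user depends only on its pattern and on $h_u$. If all patterns are regular, there are therefore at most $1+2C'\log m\le C$ clusters. Up to negligible total variation, the simulation is then a run on a valid instance, and we analyze that run.

**Step 5: The test.** Run the algorithm. When it picks the no-op, show it the reward $0$ but credit it with the reward of action 1. This can only lower its regret. Let $Y_u=\sum_{t:u_t=u}(r_t-\frac12)$ for the credited rewards. Declare a planted clique if some input user has
$$Y_u>m^\eta\sqrt{T/K}.$$
The test runs in polynomial time.

**The null.** The rewards of input users are fair coins, whatever the algorithm does. So $Y_u$ is a sum of $T$ i.i.d. centered variables, bounded by $\frac12$, with total variance $T/(4K)$. By Bernstein's inequality and a union bound, the test errs with negligible probability.

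**The alternative.** Condition on all $C'$ patterns being regular. Let $\mathcal U$ be the set of input users with $h_u\ne0$, so that $|\mathcal U|\le k_1b$. Optimal play would give $\sum_{u\in\mathcal U}Y_u$ the mean
$$\Gamma=\frac T{2Kn}\sum_{u\in\mathcal U}\sum_i|\delta_{ui}|\ \ge\ \frac{\alpha T\|h\|_1\|g\|_1}{4Kn\sqrt q}.$$
Using (6), the bound $q\le2T/(\alpha Kn)$, and then (5), we obtain
$$\Gamma\ge\frac{\alp^{}ha^{3/2}\,k_1\sqrt{b\,k_2}}{6\log^2m}\sqrt{\frac TK}\ \ge\ \Gamma_0:=m^{-3\eta}\,k_1b\,\frac{\sqrt{TU}}K .$$

Let $R\ge0$ be the sum over periods of the regret incurred on $\mathcal U$, each term taken in expectation given the instance and the past. The $C'$ patterns are i.i.d., and their nonzero rows are placed at distinct uniformly random users. The law of the run depends only on the resulting instance. Hence all $C'$ patterns carry the same expected regret. By the assumed guarantee and (5),
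$$\mathbb ER\le\frac{m^{-\epsilon}\sqrt{2TU}}{C'}=O(m^{5\eta-\epsilon})\,\Gamma_0=o(\Gamma_0).$$

The difference $\sum_{u\in\mathcal U}Y_u-(\Gamma-R)$ is a sum of martingale differences, with variance at most $k_1bT/K$. Because $U>m^\epsilon K$, this variance is $o(\Gamma_0^2)$. By the inequalities of Markov and Chebyshev, $\sum_{u\in\mathcal U}Y_u\ge\Gamma_0/2$ with probability $1-o(1)$. In that case some input user has
$$Y_u\ge\tfrac12\,m^{\epsilon/2-3\eta}\sqrt{T/K}>m^\eta\sqrt{T/K}.$$
Both error probabilities tend to zero, which contradicts Assumption 3.1. ∎

### E.2 Proof of Corollary 6.2

Treat the users as arms. Reserve one unused coordinate $e_0$, on which every cluster has parameter $\frac12$. In each period, each arm is independently *idle* with probability $1-1/K$. An idle arm has context $e_0$ and a fair Bernoulli reward. Otherwise the arm is *active*, with the context and reward of action 1 in Step 4. The contexts are then i.i.d. across arms and periods. Our family consists of these instances, together with the instances of Appendix B.2 converted in the same way.

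A given arm $u$ is the only active arm with probability at least $1/(eK)$. In such a period with block $i$, the best arm gains $|\delta_{ui}|/4$ over $\frac12$ on average. Define $Y_u$ and $R$ using only such periods, whichever arm is played in them. The regret in all other periods is nonnegative, and $\Gamma$ shrinks by a factor of at most $2e$. So the proof of Theorem 6.1 goes through, with only constants changed. The same is true of the lower bound in Appendix B.2.

For the upper bound, with probability at least $1-1/T$ a period has $O(\log T)$ active arms. Take as actions the first $O(\log T)$ active arms and one idle arm. This lowers $\mathrm{OPT}$ by at most $1$. Lemma 3.2 allows any i.i.d. states, so the exhaustive fit of Appendix B.2 has regret $\tilde O(\sqrt{TD_{\rm stat}})$. ∎

### E.3 Proof of Corollary 6.3

Run Steps 1–3 in the plain version with $q=2$, without taking signs. Pad the rows to dimension $m$ with noise. Each user then has two independent observations $z_u,z_u'$ with mean $\alpha h_ug/\sqrt2$, where $(h,g)$ is its pattern. Give the vectors $z_u$ to the estimator. Declare a planted clique if $\langle\hat\theta_u,z_u'\rangle>m^\eta\|\hat\theta_u\|$ for some input user. Under the null, this has negligible probability.

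Under the alternative, the squared norms of the means of one pattern sum to $E=\alpha^2k_1k_2/2$, and $C'E\ge m^{-5\eta}U/2$. By symmetry among the patterns, the expected squared error on $\mathcal U$ is $o(E)$. So with probability $1-o(1)$, some $u\in\mathcal U$ has $\|\hat\theta_u-\theta_{c(u)}\|\le\|\theta_{c(u)}\|/2$.

Since $|h_u|\ge b^{-1/2}$, we have $\|\theta_{c(u)}\|^2\ge m^{\epsilon-3\eta}/2$. Given the means and the estimates, $\langle\hat\theta_u,z'_u\rangle/\|\hat\theta_u\|$ is normal with unit variance and mean at least $\|\theta_{c(u)}\|/2$. It exceeds $m^\eta$ with probability $1-o(1)$, which contradicts Assumption 3.1. ∎
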